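\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hy}[1]{$(\mathcal{H}_{#1})$}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{Minimal Time for the Approximate Controllability of Fractional Differential Systems of Order $q\in\,]1,2[$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
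We ask whether the approximate controllability of a linear system of order $1<q<2$, governed by a $q$-order cosine family on a complex Banach space, depends on the length of the time interval. For analytic families it does not. We show that in general it does, even for families that are compact and norm continuous at all positive times. Assume Fattorini's resolvent condition, which is necessary for controllability. If the resolvent is compact, the minimal time is at most $\frac{\pi}{2q}\liminf_{\eps\to0}\eps^{1/q}H(\eps)$, where $H$ is the metric entropy of the image of the unit ball under the resolvent. The constant is optimal. For one scalar control and a diagonal generator with eigenvalues $(i\tau_n)^q$, where the $\tau_n$ are real and distinct and $\sum\tau_n^{-2}<\infty$, we find the minimal time exactly. It does not depend on $q$, and it equals the exponential type of a measure determined by the control. The proofs use value distribution theory and a weighted $L^2$ existence theorem. Finally, we determine the control time of a one-sided space-time fractional wave equation on an interval, for every nonempty open control region.
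\end{abstract}

\noindent{\bf AMS:} 93B05, 34G10, 35R11, 47D09, 30D35.

\section{Introduction}

Evolution equations of order $1<q<2$ describe media with memory, and their solutions have features of both heat flow and wave motion \cite{MLP,Podlubny}. Their abstract theory rests on the $q$-order cosine families, which take the place of semigroups and of classical cosine functions \cite{Bazhlekova}.

A system is approximately controllable on $[0,a]$ if its state at time $a$ can be brought arbitrarily close to any target. The two limiting orders behave differently in this respect. For a parabolic system the property does not depend on $a$, and Fattorini \cite{Fattorini} characterized it through the resolvent. A wave equation, in general, can be controlled only after a positive minimal time.

The known results for fractional orders are of the parabolic kind. Fujishiro and Yamamoto \cite{FY} proved interior approximate controllability in every time for fractional diffusion equations, and Keyantuo and Warma \cite{KW} did so for $1<q<2$. Loreti, Sforza and Yamamoto \cite{LSY} obtained the corresponding uniqueness theorem for nonsymmetric elliptic operators. Baleanu et al.\ \cite{BFGT} treated abstract sectorial operators. In all these settings the solution operators are analytic in time. The negative results in \cite{LZ,Lack} concern null controllability, which is a different property.

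A general $q$-order cosine family need not be analytic, and in the nonlinear theory the controllability of the linear part is taken as a hypothesis; see for instance \cite{AMD}. Recently, Aberqi, Ech-chaffani and Karite \cite{AEK} studied the system
\begin{equation}\label{nonlinear}
\begin{cases}
{}^cD^qz(\theta)=\A z(\theta)+f\Big(\theta,z(\theta),\displaystyle\int_0^\theta g(\theta,\tau,z(\tau))\,d\tau\Big)+Bu(\theta),&\theta\in J=[0,a],\\
z(0)+\phi(z)=z_0,\qquad z'(0)+\psi(z)=z_1,
\end{cases}
\end{equation}
in a Banach space $Z$. We fix the sign so that $\A$ is the generator of the $q$-order cosine family $C_q$. They assume that the linear system
\begin{equation}\label{linear}
{}^cD^qz(\theta)=\A z(\theta)+Bu(\theta),\qquad z(0)=z_0,\quad z'(0)=z_1,
\end{equation}
is approximately controllable on $[0,a]$. This suggests a question that, to our knowledge, has not been considered. \emph{Does this hypothesis depend on $a$, and if so, how long does one have to wait?} Let $T(\A,B)$ be the infimum of the times at which it holds, and assume Fattorini's condition, without which it never holds. Our answer has three parts.

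\begin{itemize}
\item[(i)] If the resolvent is compact, $T(\A,B)$ is bounded in terms of its metric entropy, in every complex Banach space and for every bounded $B$ (Theorem~\ref{thm:bound}). In a Hilbert space, if $\sigma_n$ are the singular values of the resolvent, then
\[
T(\A,B)\le\pi\limsup_{n\to\infty}n\,\sigma_n^{1/q}.
\]
Nothing is assumed about eigenvectors. Both bounds are attained, and if $n^q\sigma_n$ is allowed to tend to infinity, however slowly, then $T(\A,B)$ can be infinite (Examples~\ref{ex:sharp} and~\ref{ex:infinite}).

\item[(ii)] Suppose that $\A$ is the direct sum of an analytic part and a diagonal part with eigenvalues $(i\tau_n)^q$, where the $\tau_n$ are real and distinct and $\sum\tau_n^{-2}<\infty$. For a scalar control with coefficients $b_n$ on the diagonal part, $T(\A,B)$ is exactly the minimal time of the first order system $y_n'=i\tau_ny_n+b_nu$ (Theorem~\ref{thm:exact}). This reduces the problem to the type problem of harmonic analysis, solved by Poltoratski \cite{Ptype}.

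\item[(iii)] A positive minimal time occurs even when $C_q(\theta)$ is compact and norm continuous for all $\theta>0$, as is required in \cite{AEK} (Example~\ref{ex:compact}). It also occurs for the equation ${}^cD_\theta^qz=\partial_y^qz+\mathbf 1_\omega u$ on $(0,\ell)$ with Dirichlet conditions. For open $\omega\neq\emptyset$, this equation is approximately controllable if and only if $a\ge\inf\omega$ (Example~\ref{ex:pde}).
\end{itemize}

Several ideas in the proofs come from elsewhere. The use of value distribution for resolvents and their low rank perturbations is developed by O.~Nevanlinna \cite{Nevanlinna}, and the volume comparison between eigenvalues and entropy is due to Carl and Triebel \cite{CT}. Part (i) is similar in spirit to Henry's theorem on small solutions of delay equations \cite{Henry}. In part (ii) we make a Poisson integral subharmonic by adding a small linear term, as in the multiplier theory of Beurling and Malliavin \cite{BM}. We then apply H\"ormander's theorem, as in Cohen \cite{Cohen}, who follows an idea of Bourgain. Here the method serves to pass from one order of differentiation to another. The wave-like behaviour of equations with equal orders in space and time is known from \cite{Luchko,MLP}.

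Section~\ref{sec2} collects definitions and tools. Section~\ref{sec3} contains the two main theorems and their consequence for \eqref{nonlinear}. The examples follow.

\section{Preliminaries}\label{sec2}

In what follows $1<q<2$, the spaces $Z$ and $U$ are complex Banach spaces, and $B:U\to Z$ is linear and bounded. We write $\langle x,\xi\rangle$ for the bilinear pairing of $Z$ with $Z^*$, and $R(\zeta,\A)=(\zeta-\A)^{-1}$. Complex powers are principal unless stated otherwise. The letter $C$ denotes constants that may change from line to line.

\begin{definition}
The fractional integral of order $\beta>0$ is $I^\beta z(\theta)=\frac1{\Gamma(\beta)}\int_0^\theta(\theta-\nu)^{\beta-1}z(\nu)\,d\nu$, and the Caputo derivative is ${}^cD^qz=I^{2-q}z''$.
\end{definition}

\begin{definition}[\cite{Bazhlekova}]
A closed, densely defined operator $\A$ generates the $q$-order cosine family $\{C_q(\theta)\}_{\theta\ge0}$ if this family of bounded operators is strongly continuous, commutes with $\A$, and satisfies $C_q(\theta)x=x+I^qC_q(\theta)\A x$ for $x\in D(\A)$. We put $S_q=I^1C_q$ and $P_q=I^{q-1}C_q$.
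\end{definition}

We always suppose that $\|C_q(\theta)\|\le Me^{\eta\theta}$ with $\eta\ge0$. By \cite{MLalg} this is no restriction. Then \cite{Bazhlekova}
\begin{equation}\label{laplace}
\int_0^\infty e^{-s\theta}C_q(\theta)x\,d\theta=s^{q-1}R(s^q,\A)x,\qquad \re s>\eta .
\end{equation}

\begin{definition}
The reachable space of \eqref{linear} at time $a>0$ is
\[
\mathcal R(a)=\Big\{\int_0^aP_q(a-\nu)Bu(\nu)\,d\nu:\ u\in L^2(0,a;U)\Big\}.
\]
The system is approximately controllable on $[0,a]$ if $\mathcal R(a)$ is dense in $Z$. The minimal time $T(\A,B)$ is the infimum of such $a$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}
A coefficient of $C_q$ is a function $\theta\mapsto\langle C_q(\theta)x,\xi\rangle$ with $x\in Z$ and $\xi\in Z^*$. The maximal delay $\mathfrak d(\A)\in[0,\infty]$ is the supremum of the $a\ge0$ such that some coefficient vanishes on $[0,a)$ without vanishing identically.
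\end{definition}

\begin{lemma}\label{lem:dual}
A functional $\xi$ annihilates $\mathcal R(a)$ if and only if $\langle C_q(\theta)Bv,\xi\rangle=0$ for all $v\in U$ and $\theta\in[0,a]$. The closure of $\mathcal R(a)$ is nondecreasing in $a$ and is contained in
\[
Z_B=\overline{\operatorname{span}}\,\{R(\lambda,\A)Bv:\ \lambda>\eta^q,\ v\in U\}.
\]
It equals $Z_B$ when $a>\mathfrak d(\A)$.
\end{lemma}

\begin{proof}
The functional annihilates $\mathcal R(a)$ exactly when $\langle P_q(\cdot)Bv,\xi\rangle=0$ on $[0,a]$ for all $v$. Since $I^{q-1}$ is injective on $C([0,a])$, the first assertion follows. By \eqref{laplace} and uniqueness for Laplace transforms, $\xi$ annihilates $Z_B$ exactly when all the functions $\langle C_q(\cdot)Bv,\xi\rangle$ vanish on $[0,\infty)$. The Hahn--Banach theorem gives the rest.
\end{proof}

The next lemma is classical, and its proof is Phragm\'en's inversion formula.

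\begin{lemma}\label{lem:laplace}
Let $c$ be continuous with $|c(\theta)|\le Ce^{\eta\theta}$, and let $\hat c$ be its Laplace transform. If $c=0$ on $[0,a]$, then $|\hat c(s)|\le Ce^{-a\re s}$ for $\re s\ge\eta+1$. Conversely, if $a>0$ and $\hat c(s)=O(s^Ne^{-as})$ as $s\to+\infty$ for some $N$, then $c=0$ on $[0,a]$.
\end{lemma}

\begin{proof}
The first assertion is immediate. By dominated convergence,
\[
\int_0^\theta c(\nu)\,d\nu=\lim_{k\to\infty}\int_0^\infty\big(1-\exp(-e^{k(\theta-\nu)})\big)c(\nu)\,d\nu
=\lim_{k\to\infty}\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}e^{jk\theta}\hat c(jk).
\]
If $\theta<a'<a$ and $k$ is large, the last sum has modulus at most $\exp(e^{-k(a'-\theta)})-1$, which tends to $0$.
\end{proof}

Let $E_{p,\beta}(\zeta)=\sum_{k\ge0}\zeta^k/\Gamma(pk+\beta)$ and $E_p=E_{p,1}$. For $1\le p<2$, $1\le\beta\le2$ and $s=\zeta^{1/p}$, we have \cite[Theorems 1.3 and 1.4]{Podlubny}
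\begin{equation}\label{MLasym}
E_{p,\beta}(\zeta)=\frac1p\,s^{1-\beta}e^{s}-\frac1{\Gamma(\beta-p)\,\zeta}+O(|\zeta|^{-2}),\qquad|\zeta|\to\infty,
\end{equation}
uniformly in $\arg\zeta$. Hence
\begin{equation}\label{MLbound}
|E_{p,\beta}(\zeta)|\le C(1+|s|)^{1-\beta}e^{\max(\re s,0)},\qquad\zeta\in\C .
\end{equation}
In particular, these functions are bounded on the closed sector $\mathbb S_p=\{\zeta:\re\zeta^{1/p}\le0\}$. For $\lambda\in\mathbb S_p$, the Laplace transform of $E_p(\lambda\theta^p)$ is $s^{p-1}/(s^p-\lambda)$. For $\eps>0$ and an integer $j\ge1$, the entire function $\Phi_j(\zeta)=E_{p,2}\big((\eps/j)^p\zeta\big)^j$ satisfies $\Phi_j(0)=1$ and
\begin{equation}\label{damping}
|\Phi_j(\zeta)|\le C(1+|s|)^{-j}e^{\eps\max(\re s,0)}.
\end{equation}

\begin{lemma}\label{lem:fractions}
Let $1\le p<2$ and $a>0$, and let $\lambda_n\in\mathbb S_p$ be distinct with $|\lambda_n|\to\infty$. Let $G\not\equiv0$ be meromorphic on $\C$ and integrable with respect to area. Suppose that its poles are simple and lie among the $\lambda_n$, that its residues $r_n$ at $\lambda_n$ satisfy $\sum|r_n|<\infty$, and that $G(s^p)=O(e^{-as})$ as $s\to+\infty$. Then $(r_n)\ne0$, and $\sum_nr_nE_p(\lambda_n\theta^p)=0$ for $0\le\theta\le a$.
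\end{lemma}

\begin{proof}
The function $G(\zeta)-\sum r_n/(\zeta-\lambda_n)$ is entire, and the integral of its modulus over $\{|\zeta|<r\}$ is $O(r)$. By the mean value property it is zero, so $(r_n)\neq0$. The bounded continuous function $\sum r_nE_p(\lambda_n\theta^p)$ therefore has Laplace transform $s^{p-1}G(s^p)$, and Lemma~\ref{lem:laplace} applies.
\end{proof}

We close the section with two theorems from complex analysis. Let $\varphi\not\equiv0$ be meromorphic on $\C$ with $\varphi(0)=0$. For real $\beta$ put $N(r,\beta)=\sum\log^+(r/|w|)$, where the sum runs over the roots of $\varphi(w)=e^{i\beta}$, counted with multiplicity. The first fundamental theorem and Cartan's identity \cite[Chapter 1]{Hayman} give the following inequality.

\begin{theorem}[Nevanlinna, Cartan]\label{thm:cartan}
As $r\to\infty$,
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\log^+\frac1{|\varphi(re^{i\beta})|}\,d\beta\le\frac1{2\pi}\int_{-\pi}^{\pi}N(r,\beta)\,d\beta+O(1).
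\]
\end{theorem}

\begin{theorem}[H\"ormander, Bombieri; {\cite[Theorem 4.4.4]{Hormander}}]\label{thm:hormander}
If $V$ is subharmonic on $\C$ and bounded near $0$, there is an entire function $F$ with $F(0)=1$ such that $|F(\zeta)|^2e^{-2V(\zeta)}(1+|\zeta|^2)^{-3}$ is integrable on $\C$.
\end{theorem}

\section{Main results}\label{sec3}

We first bound the minimal time for all generators with compact resolvent. We then compute it for a class of spectral operators, and finally we return to the nonlinear system.

\subsection{Assumptions on data}

Each statement specifies which of the following assumptions it uses.
\begin{itemize}
\item[\Hy1] $\A$ generates an exponentially bounded $q$-order cosine family on $Z$.
\item[\Hy2] Fattorini's condition holds: $Z_B=Z$.
\item[\Hy3] $K=R(\lambda_0,\A)$ is compact for some $\lambda_0$ in the resolvent set.
\item[\Hy4] $Z=\ell^2\oplus Z_0$ and $\A=\operatorname{diag}\big((i\tau_n)^q\big)\oplus\A_0$, where:
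\begin{itemize}
\item[(i)] $\Lambda=\{\tau_n\}$ is a sequence of distinct nonzero real numbers with $\sum\tau_n^{-2}<\infty$;
\item[(ii)] $\A_0$ satisfies \Hy1 on the Banach space $Z_0$, and its resolvent exists and is bounded for large $|\zeta|$ in some sector $|\arg\zeta|<q\pi/2+\delta_0$ with $\delta_0>0$. The case $Z_0=\{0\}$ is allowed.
\end{itemize}
\end{itemize}
By Lemma~\ref{lem:dual}, \Hy2 is necessary for $T(\A,B)<\infty$, and it implies
\begin{equation}\label{Tled}
T(\A,B)\le\mathfrak d(\A).
\end{equation}
Assumption \Hy4 implies \Hy1, and $C_q(\theta)=\operatorname{diag}\big(E_q((i\tau_n)^q\theta^q)\big)$ on $\ell^2$.

Under \Hy3, we let $H(\eps)$ be the natural logarithm of the least number of closed balls of radius $\eps$ that cover the image under $K$ of the unit ball of $Z$. If $Z$ is a Hilbert space, $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ are the singular values of $K$.

\subsection{Example}

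On the $2\pi$-periodic $L^2$ functions of mean zero, the Weyl derivative of order $q$ multiplies $e^{iny}$ by $(in)^q$. It satisfies \Hy3 and \Hy4, with $\Lambda=\mathbb Z\setminus\{0\}$ and $Z_0=\{0\}$. Any nonpositive self-adjoint operator is an admissible $\A_0$.

Suppose that \Hy4 holds with $Z_0=\{0\}$, and let $U=\C$ and $Bu=ub$ with $b\in\ell^2$. Then \Hy2 holds if and only if all $b_n\neq0$. Indeed, the meromorphic function $\langle R(\zeta,\A)b,\xi\rangle$ has residues $b_n\xi_n$, and it vanishes identically exactly when they all vanish.

\subsection{An upper bound for the minimal time}

\begin{theorem}\label{thm:bound}
Assume \Hy1 and \Hy3. Then
\begin{equation}\label{entropy}
\mathfrak d(\A)\le\frac{\pi}{2q}\,\liminf_{\eps\to0}\eps^{1/q}H(\eps).
\end{equation}
If $Z$ is a Hilbert space, then also
\begin{equation}\label{weyl}
\mathfrak d(\A)\le\pi\limsup_{n\to\infty}n\,\sigma_n(K)^{1/q}.
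\end{equation}
Consequently, for every $B$ satisfying \Hy2, system \eqref{linear} is approximately controllable on $[0,a]$ as soon as $a$ exceeds one of these bounds.
\end{theorem}

\begin{proof}
Let $\langle C_q(\cdot)x,\xi\rangle$ vanish on $[0,a]$ but not identically. We show that this delay forces rank one perturbations of $K$ to have many eigenvalues, and then we count these eigenvalues.

By \Hy3 and \eqref{laplace}, $G(\zeta)=\langle R(\zeta,\A)x,\xi\rangle$ is meromorphic on $\C$ and not identically zero. Put $y=Kx$ and
\[
\varphi(w)=w\,G(\lambda_0-w)=w\,\langle(I-wK)^{-1}y,\xi\rangle .
\]
Then $\varphi(0)=0$ and $\varphi$ is not constant.

\medskip\noindent\textbf{Step I: the equations $\varphi(w)=e^{i\beta}$ have many roots.}
Lemma~\ref{lem:laplace} gives $|G(s^q)|\le Ce^{-a\re s}$ for $\re s\ge\eta+1$. For fixed $|\beta|<q\pi/2$ we have $\re(\lambda_0+re^{i\beta})^{1/q}=r^{1/q}(\cos(\beta/q)+o(1))$ as $r\to\infty$. Thus
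\[
\liminf_{r\to\infty}r^{-1/q}\log^+\frac1{|\varphi(-re^{i\beta})|}\ge a\cos(\beta/q).
\]
By Fatou's lemma and Theorem~\ref{thm:cartan},
\begin{equation}\label{manyroots}
\liminf_{r\to\infty}\frac{r^{-1/q}}{2\pi}\int_{-\pi}^{\pi}N(r,\beta)\,d\beta\ge\frac a{2\pi}\int_{-q\pi/2}^{q\pi/2}\cos(\beta/q)\,d\beta=\frac{aq}\pi .
\end{equation}

\noindent\textbf{Step II: the roots give eigenvalues.}
Define $K_\beta z=Kz+e^{-i\beta}\langle z,\xi\rangle y$. The critical points of $\varphi$ and the spectrum of $K$ are countable. So, for all but countably many $\beta$, every root $w$ of $\varphi(w)=e^{i\beta}$ is simple and makes $I-wK$ invertible. We consider only such $\beta$. For a root $w$, the vector $v=(I-wK)^{-1}y$ is nonzero, and
\[
(I-wK_\beta)v=y-e^{-i\beta}\varphi(w)\,y=0.
\]
Hence, if $w_1,\dots,w_n$ are the roots in $|w|<r$, the numbers $1/w_j$ are distinct eigenvalues of $K_\beta$, and $N(r,\beta)=\sum_{j\le n}\log(r/|w_j|)$.

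\medskip\noindent\textbf{Step III: proof of \eqref{entropy}.}
Let $0<\eps<1$ and $1/r=\eps+\eps^2$. The disc $\{ty:|t|\le\|\xi\|\}$ is covered by at most $C\eps^{-4}$ balls of radius $\eps^2$. So the image of the unit ball under $K_\beta$ is covered by $L\le C\eps^{-4}e^{H(\eps)}$ closed balls of radius $1/r$, with $C$ independent of $\beta$.

Let $Y$ be the span of the $n$ eigenvectors from Step II, and let $Y_1$ be its unit ball. The space $Y$ has real dimension $2n$, and $\vol K_\beta Y_1=\prod_j|w_j|^{-2}\vol Y_1$. If $X$ is the intersection of $Y$ with one of the covering balls, then $\frac12(X-X)\subset r^{-1}Y_1$. The Brunn--Minkowski inequality gives $\vol X\le r^{-2n}\vol Y_1$. Therefore $\prod_j(r/|w_j|)^2\le L$, and so
\[
N(r,\beta)\le\tfrac12H(\eps)+2\log(1/\eps)+C.
\]
Since $r\eps\to1$ as $\eps\to0$, \eqref{manyroots} yields $aq/\pi\le\frac12\liminf\eps^{1/q}H(\eps)$.

\medskip\noindent\textbf{Step IV: proof of \eqref{weyl}.}
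Let $\gamma>\limsup n\,\sigma_n(K)^{1/q}$, so that $\sigma_j(K)\le(\gamma/j)^q$ for large $j$. Weyl's inequality gives $\prod_{j\le n}|w_j|^{-1}\le\prod_{j\le n}\sigma_j(K_\beta)$. Also $\sigma_{j+1}(K_\beta)\le\sigma_j(K)$, because $K_\beta-K$ has rank one. Hence, uniformly in $\beta$,
\begin{align*}
N(r,\beta)&\le\sum_{j\ge1}\log^+\big(r\sigma_j(K)\big)+O(\log r)\\
&\le\int_0^\infty\log^+\big(r(\gamma/t)^q\big)\,dt+O(\log r)=q\gamma r^{1/q}+O(\log r).
\end{align*}
By \eqref{manyroots}, $a\le\pi\gamma$. The last assertion of the theorem follows from Lemma~\ref{lem:dual}.
\end{proof}

\subsection{The exact minimal time}

Let $\mu$ be a finite positive measure on $\mathbb R$. Its exponential type, $\type(\mu)$, is the infimum of the $a>0$ for which the functions $\tau\mapsto e^{i\theta\tau}$, $0\le\theta\le a$, span a dense subspace of $L^2(\mu)$. The gap characteristic $\gap(\Lambda)$ is the supremum of the $a\ge0$ for which some nonzero $(c_n)\in\ell^1$ satisfies $\sum c_ne^{i\tau_n\theta}=0$ on $[0,a)$. Formulas for these two quantities are given in \cite{Ptype} and \cite{Pgap}.

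The following lemma transfers a delay from one order to another.

\begin{lemma}\label{lem:transfer}
Let $\{\tau_n\}$ satisfy \Hy4(i), let $(c_n)\in\ell^1$, and let
\[
h(s)=\sum_n\frac{c_n}{s-i\tau_n}+h_0(s),
\]
where $h_0$ is bounded and holomorphic on $\Sigma=\{|s|>R,\ |\arg s|<\pi/2+\delta\}$ for some $R\ge1$ and $0<\delta<\pi/2$. Suppose that $h\not\equiv0$ and that $|h(s)|\le Ce^{-a\re s}$ for $\re s>R$, with $a>0$. Then, for every $p\in[1,2)$ and $a'\in(0,a)$, there is a bounded sequence $(m_n)$ such that $(m_nc_n)\neq0$ and
\[
\sum_nm_nc_nE_p\big((i\tau_n)^p\theta^p\big)=0,\qquad0\le\theta\le a'.
\]
\end{lemma}

\begin{proof}
Put $\eps=(a-a')/2$ and $\lambda_n=(i\tau_n)^p$. These points are distinct because $p<2$. Throughout the proof $s=\zeta^{1/p}$. We look for a multiplier that turns $h(\zeta^{1/p})$ into a meromorphic function on the whole $\zeta$-plane.

After multiplying $h$ by a constant, we may assume that $|h|\le1$ on $\Sigma\cap\{|\re s|\ge1/4\}$. Since $h$ has only countably many zeros, we can fix $d\in(1,2)$ such that none of them lies on the line $\re s=-d$.

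\medskip\noindent\textbf{Step I: a logarithmic integral.}
Because $\sum\tau_n^{-2}<\infty$, the points $i\tau_n$ are the zeros of a Blaschke product $\Pi$ of the half-plane $\re s>-d$. It is continuous and unimodular on the boundary line, and $|\Pi(s)|\le|s-i\tau_n|$ for every $n$. So $\Pi h$ is bounded and holomorphic on $\{\re s>-d,\ |s+d|>R_1\}$ for large $R_1$. The function $(s+d)-R_1^2/(s+d)$ maps this domain conformally onto the right half-plane. A nonzero bounded holomorphic function on a half-plane has a convergent logarithmic integral. Hence
\begin{equation}\label{logint}
\int_{|\tau|>2R_1}\frac{-\log|h(-d+i\tau)|}{\tau^2}\,d\tau<\infty .
\end{equation}

\noindent\textbf{Step II: a harmonic function.}
Let $\Omega=\{\zeta:\re\zeta^{1/p}<-d\}$ and $\gamma=2\pi/p-\pi\in(0,\pi]$. The variable $w=(-\zeta)^{1/p}$ equals $e^{\mp i\pi/p}s$ for $\pm\im\zeta>0$. It maps $\Omega$ conformally onto the sector
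\[
|\arg(w-w_0)|<\gamma/2,\qquad w_0=d/\sin(\gamma/2),
\]
and the two sides of this sector correspond isometrically to half-lines in $\re s=-d$.

Choose a continuous nonnegative function on $\partial\Omega$ that equals $-\log|h(s)|$ for large $|s|$. Let $k_\pm(t)$ be its values on the two sides at distance $t$ from $w_0$. By \eqref{logint}, $\int_0^\infty k_\pm(t)(1+t^2)^{-1}dt<\infty$. Let $Q$ be its Poisson integral, defined through the map $(w-w_0)^\kappa$ onto a half-plane, where $\kappa=\pi/\gamma\ge1$. In any sector with vertex $w_0$, the same axis and a smaller opening, the Poisson kernel is at most
\[
C\,\frac{r^\kappa t^{\kappa-1}}{r^{2\kappa}+t^{2\kappa}}\le\frac Ct\min\Big(\frac tr,\frac rt\Big)\le\frac{2Cr}{r^2+t^2},\qquad r=|w-w_0|.
\]
So $Q$ is well defined, nonnegative and harmonic in $\Omega$, and it is continuous on $\overline\Omega$. By dominated convergence,
\begin{equation}\label{Qsmall}
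Q=o(|s|)\quad\text{as }|s|\to\infty\text{ in every such smaller sector.}
\end{equation}

\noindent\textbf{Step III: a subharmonic weight.}
For large $|\zeta|$ define
\[
V(\zeta)=\begin{cases}-Q(\zeta),&\zeta\in\Omega,\\ \log|h(s)|+\eps(\re s+d),&\zeta\notin\Omega .\end{cases}
\]
This function is continuous at the points of $\partial\Omega$. We claim that it is subharmonic near those of large modulus.

We work in the variable $s$. Let $s_0=-d+i\tau$ with $|\tau|$ large, and let $\rho=\delta_1|\tau|$. Here $\delta_1>0$ is fixed and so small that the disc $|s-s_0|\le\rho$ lies in $\Sigma\cap\{|\arg s|<\pi/p\}$. Let $D$ be the open left half of this disc. Let $Q_1$ be the bounded harmonic function on $D$ with boundary values $Q$ on the arc and $0$ on the diameter. Then $0\le Q_1\le Q$.

The function $\log|h|+Q$ is subharmonic in $D$, vanishes on the diameter, and is at most $Q$ on the arc. It is therefore at most $Q_1$. For the unit upper half-disc, the Poisson kernel of the arc is
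\[
\frac{2(1-|z|^2)\,\im z\,\sin\beta}{\pi\,|z-e^{i\beta}|^2\,|z-e^{-i\beta}|^2},
\]
which is comparable to $\im z\,\sin\beta$ for $|z|\le1/2$. It follows that, for $s\in D$ with $|s-s_0|\le\rho/2$,
\[
\log|h(s)|+Q(s)\le Q_1(s)\le C\,|\re s+d|\,\frac{Q(s_0-\rho/2)}{\rho},
\]
with an absolute constant $C$. By \eqref{Qsmall}, the right-hand side is at most $\eps|\re s+d|$ when $|\tau|$ is large. Thus, in a full neighbourhood of $s_0$, the function $V$ is bounded below by the harmonic function $\log|h(s)|+\eps(\re s+d)$, with equality at $s_0$. This gives the sub-mean value inequality at $s_0$ and proves the claim.

Let $\Delta$ be an entire function whose zeros are simple and are exactly the $\lambda_n$ with $c_n\ne0$. Then $V+\log|\Delta|$ is subharmonic for large $|\zeta|$, and it is finite and continuous outside a discrete set. Take a distant annulus $r_1\le|\zeta|\le r_2$ that avoids this set. Choose $N>0$ and $N'\in\mathbb R$ so that
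\[
V_1=V+\log|\Delta|+N\log|\zeta|-N'
\]
is negative on the inner circle and positive on the outer one. The function equal to $0$ for $|\zeta|\le r_1$, to $\max(0,V_1)$ on the annulus, and to $V_1$ for $|\zeta|\ge r_2$ is subharmonic on $\C$. By Theorem~\ref{thm:hormander} there is an entire function $F\not\equiv0$ such that $G_1=F/\Delta$ satisfies the area estimate
\begin{equation}\label{L2}
\int_{|\zeta|>r_2}|G_1(\zeta)|^2e^{-2V(\zeta)}|\zeta|^{-2N-6}<\infty .
\end{equation}

\noindent\textbf{Step IV: the multiplier.}
For $\re s>-d$ and large $|s|$, put $m(s)=G_1(s^p)/h(s)$. By \eqref{L2} this meromorphic function is locally square integrable, so it is holomorphic. Where $\re s\le-1/4$, the function $G_1$ is holomorphic and $V\le2\eps$. We apply \eqref{L2} and the mean value inequality on discs of radius $1/4$, to $m$ in the variable $s$ and to $G_1$ in the variable $\zeta$. This gives an integer $k\ge0$ such that, for large $|s|$,
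\[
|m(s)|\le C|s|^ke^{\eps\re s}\quad(\re s\ge-\tfrac12),\qquad|G_1(\zeta)|\le C|s|^k\quad(\re s\le-\tfrac12).
\]
Let $G=\Phi_{k+5}G_1$. By \eqref{damping}, for large $|s|$,
\[
|G(\zeta)|\le C|s|^{-5}e^{2\eps\re s}|h(s)|\quad(\re s\ge-\tfrac12),\qquad|G(\zeta)|\le C|s|^{-5}\quad(\re s\le-\tfrac12).
\]
Since $2\eps<a$, the integrals of $e^{2\eps\re s}|h(s)|$ over unit squares in $\Sigma$ are uniformly bounded. The Jacobian of $s\mapsto s^p$ is at most $4|s|^2$ for $|s|\ge1$, and simple poles are locally integrable. Hence $G$ is integrable on $\C$. Also $G(s^p)=O(e^{-a's})$ as $s\to+\infty$.

The poles of $G$ are simple and lie among the $\lambda_n$ with $c_n\neq0$. So its residues can be written as $m_nc_n$, and for all but finitely many $n$ we may take
\[
m_n=p(i\tau_n)^{p-1}\Phi_{k+5}(\lambda_n)\,m(i\tau_n).
\]
This sequence is bounded, and Lemma~\ref{lem:fractions} finishes the proof.
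\end{proof}

\begin{theorem}\label{thm:exact}
Assume \Hy4.
\begin{itemize}
\item[(i)] Let $U=\C$ and $Bu=u\,(b\oplus b^0)$, with $b\in\ell^2$ and $b^0\in Z_0$, and assume \Hy2. Then
\[
T(\A,B)=\type(\mu_b),\qquad\mu_b=\sum_n|b_n|^2\delta_{\tau_n}.
\]
\item[(ii)] $\mathfrak d(\A)=\gap(\Lambda)$. In particular $T(\A,B)\le\gap(\Lambda)$ for every control space $U$ and every $B$ satisfying \Hy2.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step I: from order $q$ to order $1$.}
Let $x=(x_n)\oplus x^0$ and $\xi=(\xi_n)\oplus\xi^0$. Suppose that their coefficient vanishes on $[0,a]$, with $a>0$, but not identically. Put $h(s)=\langle R(s^q,\A)x,\xi\rangle$. For $z=i\tau_n$ let $w=s/z$, taken with $\arg w=\arg s-\arg z$. Then
\[
\frac1{s^q-z^q}=\frac1{qz^{q-1}(s-z)}+\frac1{z^q}\Big(\frac1{w^q-1}-\frac1{q(w-1)}\Big).
\]
If $\pi+\delta<2\pi/q$, the bracket is holomorphic and bounded for $|\arg w|\le\pi+\delta$, since its singularity at $w=1$ is removable. By this and \Hy4(ii), the function $h$ has the form required in Lemma~\ref{lem:transfer} for small $\delta$ and large $R$, with $c_n=x_n\xi_n/(q(i\tau_n)^{q-1})$. By \eqref{laplace} and Lemma~\ref{lem:laplace}, $h$ is nonzero and has the required decay. Take $p=1$ in Lemma~\ref{lem:transfer}. For each $a'\in(0,a)$ we obtain $\tilde\xi\in\ell^2$ such that
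\begin{equation}\label{gapeq}
(x_n\tilde\xi_n)\ne0,\qquad\sum_nx_n\tilde\xi_ne^{i\tau_n\theta}=0\quad\text{for }0\le\theta\le a'.
\end{equation}

\noindent\textbf{Step II: from order $1$ to order $q$.}
Conversely, suppose that \eqref{gapeq} holds for some $(x_n),\tilde\xi\in\ell^2$ and $a'>0$. The Laplace transform of the sum is $h(s)=\sum x_n\tilde\xi_n/(s-i\tau_n)$. Apply Lemma~\ref{lem:transfer} with $p=q$ and any $a''\in(0,a')$, and put $\xi=(m_n\tilde\xi_n)\oplus0$. For every $x^0\in Z_0$, the coefficient of $(x_n)\oplus x^0$ and $\xi$ vanishes on $[0,a'']$. It does not vanish identically, because $\sum x_n\xi_n/(\zeta-(i\tau_n)^q)$ has a nonzero residue.

\medskip\noindent\textbf{Step III: conclusion.}
Every sequence in $\ell^1$ is a product of two sequences in $\ell^2$. So Steps I and II give $\mathfrak d(\A)=\gap(\Lambda)$, and (ii) follows from \eqref{Tled}.

For (i), take $x=b\oplus b^0$. By Lemma~\ref{lem:dual} and \Hy2, approximate controllability on $[0,a]$ fails exactly when some coefficient $\langle C_q(\cdot)x,\xi\rangle$ vanishes on $[0,a]$ but not identically. The exponentials with $0\le\theta\le a'$ fail to span $L^2(\mu_b)$ exactly when \eqref{gapeq} holds for some $\tilde\xi\in\ell^2$. By Steps I and II the two thresholds coincide.
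\end{proof}

\begin{remark}
Suppose in addition that $\inf_{n\ne k}|\tau_n-\tau_k|>0$. The interior Beurling--Malliavin density $D_*(\Lambda)$ is the infimum of the $d$ for which there are disjoint bounded intervals $I_k$ with $\#(\Lambda\cap I_k)\le d|I_k|$ and $\sum|I_k|^2/(1+\dist(0,I_k)^2)=\infty$. Mitkovski and Poltoratski \cite{MP} proved that $\gap(\Lambda)=2\pi D_*(\Lambda)$ for such sequences. Theorem~\ref{thm:exact} thus gives $\mathfrak d(\A)=2\pi D_*(\Lambda)$. For instance, if all the $\tau_n$ have the same sign, then \Hy2 implies approximate controllability in every time, although $C_q$ is not analytic.
\end{remark}

\subsection{Approximate controllability of the nonlinear system}

A standard fixed point argument, of the kind used in \cite{Seidman}, carries these thresholds over to \eqref{nonlinear}. We add one assumption.
\begin{itemize}
\item[\Hy5] The maps $f$ and $g$ are continuous, and $f$ is bounded. The maps $\phi,\psi:C(J,Z)\to Z$ are continuous and have relatively compact ranges.
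\end{itemize}
Write $f_z(\theta)=f\big(\theta,z(\theta),\int_0^\theta g(\theta,\tau,z(\tau))\,d\tau\big)$ and
\[
\mathcal Gz=C_q(\cdot)[z_0-\phi(z)]+S_q(\cdot)[z_1-\psi(z)]+P_q*f_z.
\]
A mild solution is a function $z\in C(J,Z)$ with $z=\mathcal Gz+P_q*Bu$. System \eqref{nonlinear} is approximately controllable if, for all $z_0$ and $z_1$, the values $z(a)$ of its mild solutions are dense in $Z$.

\begin{corollary}\label{cor:nonlinear}
Under \Hy1, \Hy3 and \Hy5, system \eqref{nonlinear} is approximately controllable on $[0,a]$ if $a>T(\A,B)$, and it is not if $a<T(\A,B)$.
\end{corollary}

\begin{proof}
The values $z(a)$ stay within a bounded distance of $\mathcal R(a)$. So they are not dense if $\mathcal R(a)$ is not dense.

Now let $\mathcal R(a)$ be dense. The family $P_q$ is norm continuous, being the convolution of $C_q$ with a locally integrable function. Its primitive $I^qC_q(\theta)$ maps $Z$ boundedly into $D(\A)$, so it is compact by \Hy3. Hence each $P_q(\theta)$ is compact. By \Hy5 and the Arzel\`a--Ascoli theorem, the continuous map $\mathcal G$ has relatively compact range in $C(J,Z)$.

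Fix $z_d\in Z$ and $\eps>0$. The closure $\mathcal K$ of the set of all vectors $z_d-(\mathcal Gz)(a)$ is compact. Cover it by finitely many open balls of radius $\eps$ with centres in $\mathcal R(a)$. A partition of unity gives a continuous map $y\mapsto u_y$ from $\mathcal K$ into the convex hull of finitely many controls, such that $\|(P_q*Bu_y)(a)-y\|<\eps$. By Schauder's theorem, the map $z\mapsto\mathcal Gz+P_q*Bu_{z_d-(\mathcal Gz)(a)}$ has a fixed point. It is a mild solution with $\|z(a)-z_d\|<\eps$.
\end{proof}

\section*{Examples}

In the first three examples $Z=\ell^2$, the operator $\A$ is diagonal with simple eigenvalues, $K=R(0,\A)$, and $Bu=ub$ with $u\in\C$ and all $b_n\neq0$. Thus \Hy1--\Hy3 hold.

\begin{example}\label{ex:sharp}
Let $\A=\operatorname{diag}((in)^q)_{n\in\mathbb Z\setminus\{0\}}$ and $b_n=1/n$. Then $T(\A,B)=\mathfrak d(\A)=2\pi$, and equality holds in both \eqref{entropy} and \eqref{weyl}.
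\end{example}

\begin{proof}
For $a<2\pi$ there is a nonzero smooth $2\pi$-periodic function of mean zero that vanishes on $[0,a]$. Its Fourier coefficients have the form $b_n\xi_n$ with $\xi\in\ell^2$. By Theorem~\ref{thm:exact}, $T(\A,B)\ge2\pi$.

Since $\sigma_n(K)\sim(n/2)^{-q}$, the right-hand side of \eqref{weyl} is $2\pi$. An ellipsoid in a real Hilbert space with semi-axes asymptotic to $cn^{-q}$ has entropy $H(\eps)\sim q(c/\eps)^{1/q}$ \cite{GL}. Here each number $k^{-q}$ occurs four times as a real semi-axis, so $c=4^q$. Thus the right-hand side of \eqref{entropy} is also $2\pi$, and \eqref{Tled} finishes the proof.
\end{proof}

\begin{example}\label{ex:infinite}
For every sequence $\varpi_n\to\infty$ there is such a system with $\sigma_n(K)\le\varpi_nn^{-q}$ for large $n$ and $T(\A,B)=\infty$.
\end{example}

\begin{proof}
Choose integers $1=R_0<R_1<\cdots$ with $R_k\ge4^k$, such that $\varpi_n\ge2^{q(k+1)}$ whenever $k\ge1$ and $n\ge R_k$. Let
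\[
\Lambda=\bigcup_{k\ge0}\{\tau\in2^{-k}\mathbb Z:\ |\tau|\ge R_k\},
\]
numbered by increasing modulus. Then $\sum\tau_n^{-2}\le\sum_k2^{k+2}/R_k<\infty$. Take $\A=\operatorname{diag}((i\tau_n)^q)$ and $b_n=1/\tau_n$. If $R_k\le|\tau_n|<R_{k+1}$, then $R_k\le n\le2^{k+1}|\tau_n|$. For $k\geq1$ this gives $\sigma_n(K)=|\tau_n|^{-q}\le\varpi_nn^{-q}$.

The smooth functions of period $2^{k+1}\pi$ that vanish on $[0,2^k\pi]$ form a space of infinite dimension. So some nonzero such function has no frequencies in $(-R_k,R_k)$. It has the form $\sum b_n\xi_ne^{i\tau_n\theta}$ with $\xi\in\ell^2$. Hence $\type(\mu_b)\ge2^k\pi$ for all $k$, and Theorem~\ref{thm:exact} applies.
\end{proof}

Since $C_q(0)=I$, the compactness assumption of \cite{AEK} can hold in infinite dimension only for $\theta>0$. In that form it does not exclude a waiting time.

\begin{example}\label{ex:compact}
There is such a system with $T(\A,B)=1$ for which $C_q$ is uniformly bounded, and is compact and norm continuous for $\theta>0$.
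\end{example}

\begin{proof}
The eigenvalues will be the large zeros of $E_q$, whose location is classical. Put $s=\zeta^{1/q}$, $w=s+q\log s$ and $c=q/\Gamma(1-q)\ne0$. By \eqref{MLasym},
\[
q\zeta E_q(\zeta)=e^w-c+o(1),\qquad|\zeta|\to\infty .
\]
For large $|s|$ in a sector $|\arg s|<\pi/2+\delta$, the function $w$ is a conformal coordinate with $dw/ds\to1$. Outside this sector, $e^w\to0$.

Off the discs $|w-\log c-2\pi in|<1$, we therefore have $|\zeta E_q(\zeta)|\ge c_1(1+|e^w|)$ for large $|\zeta|$, with $c_1>0$. By Rouch\'e's theorem, each disc with $|n|\ge n_0$ contains exactly one zero $w_n$, and it is simple. By the minimum principle, $|\zeta E_q(\zeta)|\ge c_1|w-w_n|/2$ in that disc. The corresponding points $\lambda_n=s_n^q$ satisfy $|s_n|\sim2\pi|n|$ and $\re s_n=-q\log|n|+O(1)$. We take $n_0$ so large that $\re s_n<0$.

Let $\A=\operatorname{diag}(\lambda_n)_{|n|\ge n_0}$ and $b_n=1/n$. By \eqref{MLbound} and \eqref{MLasym}, the numbers $E_q(\lambda_n\theta^q)$ are uniformly bounded, and they tend to $0$ as $|n|\to\infty$, locally uniformly in $\theta>0$. This gives the stated properties of $C_q$. Since $\sigma_n(K)\sim(\pi n)^{-q}$, Theorem~\ref{thm:bound} gives $T(\A,B)\le1$.

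Let $\pi_0$ be a polynomial whose zeros are the remaining zeros of $E_q$, with multiplicity. Fix $0<\eps<1$ and put $G=\Phi_j\pi_0/E_q$, with $p=q$ in \eqref{damping}. By the lower bounds above, for large $j$ this function is integrable on $\C$, its residues $r_n$ are $O(n^{-2})$, and $G(s^q)=O(e^{-(1-\eps)s})$. By Lemmas~\ref{lem:fractions} and~\ref{lem:dual}, the nonzero vector $(r_n/b_n)\in\ell^2$ annihilates $\mathcal R(1-\eps)$. Hence $T(\A,B)\ge1$.
\end{proof}

Finally, let $Z=U=L^2(0,\ell)$, let $\omega\subset(0,\ell)$ be open and nonempty, and consider
\begin{equation}\label{pde}
\begin{cases}
{}^cD_\theta^qz(\theta,y)=\partial_y^qz(\theta,y)+\mathbf 1_\omega(y)u(\theta,y),&0<y<\ell,\\
z(\theta,0)=z(\theta,\ell)=0,
\end{cases}
\end{equation}
where $\partial_y^q=\partial_y^2I^{2-q}$ is the left Riemann--Liouville derivative, with Fourier symbol $(i\tau)^q$. As in \cite{ER}, we define $-\A$ by the closed sectorial form
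\[
-\frac1{2\pi}\int_{\mathbb R}(i\tau)^q\,\mathcal Fz(\tau)\,\overline{\mathcal Fv(\tau)}\,d\tau
\quad\text{on}\quad\mathcal V=\{z\in H^{q/2}(\mathbb R):\operatorname{supp}z\subset[0,\ell]\},
\]
where $\mathcal F$ is the Fourier transform. Since $C_c^\infty(0,\ell)$ is dense in $\mathcal V$, the domain of $\A$ consists of the $z\in\mathcal V$ for which $\partial_y^qz$ is square integrable on $(0,\ell)$.

\begin{example}\label{ex:pde}
This operator satisfies \Hy1 and \Hy3. For $a>0$, system \eqref{pde} is approximately controllable on $[0,a]$ if and only if $a\ge\inf\omega$.
\end{example}

\begin{proof}
\textbf{Step I: generation.}
The resolvent is compact because $\mathcal V$ embeds compactly in $Z$. The operator $-\A$ is m-sectorial, and the numerical range of $\A$ lies in the convex sector $\mathbb S_q$. The theorem of Crouzeix and Delyon \cite{CD} gives $\|r(\A)\|\le(2+2/\sqrt3)\sup_{\mathbb S_q}|r|$ for every rational function $r$ bounded on $\mathbb S_q$. For $s>0$ we apply it to
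\[
r(\zeta)=\partial_s^n\frac{s^{q-1}}{s^q-\zeta}=\int_0^\infty(-\theta)^ne^{-s\theta}E_q(\zeta\theta^q)\,d\theta .
\]
By \eqref{MLbound}, $\|\partial_s^n(s^{q-1}R(s^q,\A))\|\le C\,n!\,s^{-n-1}$ for all $n\ge0$. This is the criterion for generating a bounded $q$-order cosine family \cite[Theorem 2.8]{Bazhlekova}.

\medskip\noindent\textbf{Step II: the resolvent.}
Let $W_\zeta(y)=y^{q-1}E_{q,q}(\zeta y^q)$ for $y>0$ and $W_\zeta(y)=0$ otherwise, so that $(\partial_y^q-\zeta)W_\zeta=\delta_0$. For $\zeta>0$ we have the following formula, familiar from the theory of one-sided L\'evy processes \cite{Bertoin}:
\begin{equation}\label{green}
R(\zeta,\A)v=\frac{(W_\zeta*v)(\ell)}{W_\zeta(\ell)}\,W_\zeta-W_\zeta*v\qquad\text{on }(0,\ell).
\end{equation}
Indeed, the right-hand side solves $(\zeta-\partial_y^q)z=v$ on $(0,\ell)$. It belongs to $H^{q/2}_{\rm loc}(\mathbb R)$, because $q/2<q-1/2$, and it vanishes for $y\le0$ and at $y=\ell$. Since $1/2<q/2<1$, its truncation at $\ell$ lies in $\mathcal V$. The truncation does not change $\partial_y^q$ on $(0,\ell)$.

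The function $W_{s^q}$ is increasing in $y$. By \eqref{MLasym} and \eqref{MLbound}, $W_{s^q}(y)\sim q^{-1}s^{1-q}e^{sy}$ as $s\to+\infty$ for each $y>0$, and $0\le W_{s^q}(y)\le Ce^{sy}$ on $[0,\ell]$.

\medskip\noindent\textbf{Step III: the case $a<\alpha$, where $\alpha=\inf\omega$.}
Let $v$ be supported in $[\alpha,\ell]$ and $\xi$ in $[0,\alpha-a]$. The second term in \eqref{green} vanishes on the support of $\xi$. Hence
\[
|\langle R(s^q,\A)v,\xi\rangle|\le Cs^{q-1}e^{s(\ell-\alpha)}e^{-s\ell}e^{s(\alpha-a)}=Cs^{q-1}e^{-as}.
\]
By Lemmas~\ref{lem:laplace} and~\ref{lem:dual}, every element of $\mathcal R(a)$ vanishes on $(0,\alpha-a)$.

\medskip\noindent\textbf{Step IV: the case $a\ge\alpha$.}
Let $\xi$ annihilate $\mathcal R(a)$. Let $(y_1,y_2)\subset\omega$ and $\chi\in C_c^\infty(y_1,y_2)$. As $\theta\to0$ we have $C_q(\theta)\chi=\chi+\theta^q\A\chi/\Gamma(q+1)+o(\theta^q)$. So Lemma~\ref{lem:dual} gives $\langle\chi,\xi\rangle=\langle\A\chi,\xi\rangle=0$. In particular $\xi=0$ on $(y_1,y_2)$. The function $\A\chi$ vanishes for $y<y_1$, and it equals $\Gamma(-q)^{-1}\int(y-x)^{-q-1}\chi(x)\,dx$ for $y>y_2$. It follows that
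\[
\int_{y_2}^\ell(y-x)^{-q-1}\xi(y)\,dy=0,\qquad y_1<x<y_2 .
\]
Differentiate repeatedly at one such $x$, and use the density of the polynomials in $1/(y-x)$ in $C([y_2,\ell])$. This gives $\xi=0$ on $(y_2,\ell)$. As the interval $(y_1,y_2)$ was arbitrary, $\xi=0$ on $(\alpha,\ell)$. If $\alpha=0$, we are done.

Otherwise, consider the entire function $\Psi(\zeta)=\int_0^\alpha W_\zeta(y)\xi(y)\,dy$. By \eqref{MLbound} it is bounded on $\mathbb S_q$, and $|\Psi(s^q)|\le Ce^{\alpha\re s}$ for $\re s\ge0$. Given $\eps>0$, choose $(y_1,y_2)\subset\omega$ with $y_2<\min(\alpha+\eps,\ell)$, and let $v=\mathbf 1_{(y_1,y_2)}$. For large real $s$, Lemma~\ref{lem:laplace} and \eqref{green} give
\[
Ce^{-as}\ge|\langle R(s^q,\A)v,\xi\rangle|\ge(y_2-y_1)\frac{W_{s^q}(\ell-y_2)}{W_{s^q}(\ell)}\,|\Psi(s^q)|\ge\frac{y_2-y_1}2\,e^{-y_2s}|\Psi(s^q)|.
\]
So $e^{-\eps s}\Psi(s^q)$ is bounded on the positive axis and on the imaginary axis. By the Phragm\'en--Lindel\"of principle it is bounded in both quadrants of the right half-plane. It is then bounded in that half-plane by its supremum on the imaginary axis, which does not depend on $\eps$. Letting $\eps\to0$, we see that $\Psi$ is bounded on $\C$, hence constant. Its Taylor coefficients give $\int_0^\alpha y^{qk}\,y^{2q-1}\xi(y)\,dy=0$ for all $k\ge0$. The polynomials in $y^q$ are dense in $C([0,\alpha])$, so $\xi=0$.
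\end{proof}

By Corollary~\ref{cor:nonlinear}, the threshold $\inf\omega$ is unchanged when nonlinear and nonlocal terms satisfying \Hy5 are added to \eqref{pde}.

\section*{Conclusion}

For systems of order $1<q<2$, approximate controllability of the linear part is a condition on the time interval as well as on the operators. Under Fattorini's condition and with a compact resolvent, the waiting time is bounded by the metric entropy of the resolvent, with an optimal constant. Under \Hy2 and \Hy4 and with one scalar control, it equals the waiting time of the associated first order system. We have not decided what happens at the critical time in Theorem~\ref{thm:exact}, nor whether the condition $\sum\tau_n^{-2}<\infty$ can be removed. For several controls, that theorem gives only an upper bound, and an exact formula remains to be found.

\end{document}
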